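\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Universal Approximation by Mixtures of an Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Finite mixtures of normal distributions on Euclidean space, and of von Mises--Fisher distributions on the sphere, are universal approximators. Both are exponential families, and we determine which analytic exponential families share this property. On a compact sample space, with any number of parameters and any base measure of full support, the mixtures are uniformly dense in the continuous densities if and only if no value of the sufficient statistic is a convex combination of its values at other points. Whenever they are dense, the error for a Lipschitz density decays as a power of the number of components. We also give a total variation version for non-compact sample spaces. Analyticity cannot be weakened to infinite differentiability, even on $S^2$.
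\end{abstract}

\section{Introduction}
The use of a finite mixture as a general-purpose density model rests on an approximation theorem: with enough components, the model should come arbitrarily close to any target. On Euclidean space such theorems are available for normal components \citep{bacharoglou2010} and for other location-scale families \citep{nguyen2020}, with rates in the number of components \citep{nguyen2025}. Mixtures of conjugate priors have a similar property \citep{dalal1983,diaconis1985}.

For directional data, \citet{ng2020} proved that mixtures of von Mises--Fisher distributions approximate every continuous density on the sphere $S^m$ uniformly. They smooth the target by a spherical convolution \citep{menegatto1997} and discretize the integral. On general compact spaces, \citet{bhattacharya2010} take the convergence of such a smoothing operator as a hypothesis, to be checked for each kernel.

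The normal and von Mises--Fisher distributions are instances of one construction. A measure $\nu$ on a sample space $X$ and a statistic $T:X\to\R^d$ generate the exponential family of $\nu$-densities
$$ p_\theta(s)=\frac{\exp\ip{\theta}{T(s)}}{\int_X\exp\ip{\theta}{T}\,d\nu},\qquad s\in X, $$
where $\theta$ ranges over the vectors for which the integral is finite. A mixture with $N$ components is a density
\begin{equation}\label{mix}
\sum_{i=1}^N\pi_i\,p_{\theta_i},\qquad \pi_i\ge0,\quad\sum_{i=1}^N\pi_i=1 .
\end{equation}
The von Mises--Fisher family has $X=S^m$ and $T(s)=s$. We ask which property of $T$ makes the mixtures \eqref{mix} universal.

There is one evident obstruction. Every mixture is a convex function of $T$, so universality requires $T$ to be in \emph{convex position}: no $T(s)$ is a convex combination of values $T(s_1),\dots,T(s_n)$ with all $s_i\ne s$. When $X$ is finite, this condition is also sufficient, because each point mass is then a limit of members of the family \citep[Remark 8]{montufar2013}. When $X$ is infinite, the existence of concentrated members does not settle the matter. Their shapes can change from point to point, and members that cover one part of $X$ can pile up on another. In the convolution proofs, a transitive symmetry rules this out.

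We prove that for real-analytic statistics, convex position is nevertheless the only condition, in every dimension, and that it always brings a polynomial rate of approximation. No symmetry or curvature is assumed. To our knowledge, no such characterization was previously available for analytic families on a continuous sample space. We also show that the piling up can be unavoidable for a $C^\infty$ statistic.

The proof measures distances with the regions of \citet{macbeath1952}. Their use in packing and covering arguments goes back to \citet{ewald1970}; see also \citet{abdelkader2018}. The key step is that at an extreme point of a subanalytic convex body, these regions eventually shrink in all directions at once, at a rate that is uniform over compact subanalytic sets of extreme points. We then build the mixture by repeatedly removing a fixed fraction of what remains of the target. This last device is used for other positive kernels by \citet{connell2007}; see also \citet{hayman1990} on positive sums of Poisson kernels. The smooth counterexample is in the spirit of the measures of \citet{davies1971} that cannot be recovered from balls.

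Section \ref{sec:background} collects the tools and Section \ref{sec:main} states three theorems. Their proofs occupy Sections \ref{sec:one}--\ref{sec:three}.

\section{Background}
\label{sec:background}
We write $|\cdot|$ for the Euclidean norm and $\Ball$ for its closed unit ball. A convex body is a compact convex set with non-empty interior, and $C^\circ=\{p:\ip pz\le1\text{ for all }z\in C\}$ is the polar of $C$. A statistic is in convex position exactly when it is injective and each of its values is an extreme point of $\conv T(X)$.

We use two classical facts about convex bodies in $\R^d$ \citep{schneider2014}. If $b$ is the centroid of $P$, then $-(P-b)\subset d(P-b)$. If $M=-M$, then $M$ contains a unique ellipsoid of largest volume, its John ellipsoid. This equals $A\Ball$ for a unique positive definite matrix $A$, and $A\Ball\subset M\subset\sqrt d\,A\Ball$.

A subset of $\R^n$ is semianalytic if near each point of $\R^n$ it is a finite Boolean combination of sets given by real-analytic inequalities. It is subanalytic if near each point of $\R^n$ it is a projection of a bounded semianalytic set. We call a set \emph{definable} if it is globally subanalytic, that is, if it belongs to the o-minimal structure $\R_{\rm an}$. A function is definable if its graph is. The following lemma contains all that we need about these notions. Parts 1 and 2 are in \citet{dries1986}, and part 3 follows from cell decomposition \citep[Chapters 3 and 4]{dries1998}.

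\begin{lemma}\label{tame}
\begin{enumerate}
\item Bounded subanalytic sets are definable. So is every set described from finitely many definable sets by polynomial inequalities, Boolean operations and quantifiers over real variables.
\item A definable function $\psi:(0,1)\to\R$ either vanishes near $0$ or satisfies $\psi(h)\sim ch^r$ as $h\to0$, for some $c\ne0$ and some real $r$.
\item For a definable function on a non-empty set $Y$, the closure of its set of discontinuities is definable and has smaller dimension than $Y$. Every definable set is an increasing union of a sequence of compact definable sets.
\end{enumerate}
\end{lemma}

An \emph{exponential sum} is a function $\phi(z)=\sum_{i=1}^Nc_ie^{\ip{\theta_i}{z}}$ on $\R^d$ with all $c_i>0$. The empty sum is allowed. Its \emph{size} is the largest of $N,|\theta_1|,\dots,|\theta_N|$. If the size is at most $S$, then $|\nabla\phi|\le S\phi$. A non-zero exponential sum with integrable terms, composed with $T$ and normalized, is a mixture \eqref{mix}.

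\section{Main Results}
\label{sec:main}
The first theorem applies to every real-analytic statistic on a compact real-analytic submanifold of $\R^n$. It also allows sample spaces with boundaries and corners, and continuous semialgebraic statistics.

\begin{theorem}\label{main}
Let $X\subset\R^n$ be compact, let $T:X\to\R^d$ be continuous with subanalytic graph, and let $\nu$ be a finite Borel measure with support $X$. The following are equivalent.
\begin{enumerate}
\item[(i)] Every continuous probability density on $X$ is a uniform limit of mixtures \eqref{mix}.
\item[(ii)] $T$ is in convex position.
\item[(iii)] There is $\gamma>0$ such that, for every Lipschitz probability density $f$ and every $N\ge1$, some mixture with at most $N$ components satisfies
$$ \max_{s\in X}\Big|f(s)-\sum_{i}\pi_i\,p_{\theta_i}(s)\Big|\le c_fN^{-\gamma}, $$
where $c_f$ does not depend on $N$.
\end{enumerate}
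\end{theorem}

In particular, an analytic family is universal as soon as every sample point is the unique mode of one of its members. If $X$ and $T$ are semialgebraic with rational coefficients, universality is decidable, by Carath\'eodory's theorem and Tarski's quantifier elimination. If $T$ is injective and $|T|$ is constant, then (i) also follows from \citet{ng2020}, by extending the target from $T(X)$ to the surrounding sphere. Theorem \ref{main} allows $T(X)$ to have any codimension, to be singular, and to meet its supporting hyperplanes to high order. The exponent $\gamma$ must depend on $T$, even when $X$ and $d$ are fixed, as we show at the end of Section \ref{sec:one}.

The second theorem removes compactness. Its hypothesis on the convex hull holds, for example, for the normal, gamma, Dirichlet and Wishart statistics.

\begin{theorem}\label{tv}
Let $X$ be a Polish space and $T:X\to\R^d$ a Borel map such that $\conv T(X)$ is closed and subanalytic. Then $T$ is in convex position if and only if the following holds: for every non-zero $\sigma$-finite Borel measure $\nu$ that generates a non-empty family, the mixtures \eqref{mix} are dense in ${\cal L}^1(\nu)$ among all probability densities.
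\end{theorem}

The third theorem shows that smoothness cannot replace analyticity in Theorem \ref{main}.

\begin{theorem}\label{smooth}
For every $m\ge2$ there is a $C^\infty$ embedding $T:S^m\to\R^{m+1}$, onto the boundary of a strictly convex body, for which some continuous density with respect to surface measure is not a uniform limit of mixtures \eqref{mix}. Every point of $S^m$ is nevertheless the unique mode of a member of this family.
\end{theorem}

\section{Proof of Theorem \ref{main}}
\label{sec:one}
Five lemmas precede the proof. In them, $C$ is a definable convex body with $\Ball\subset C\subset R\Ball$, and $K$ is a non-empty compact definable set of extreme points of $C$. Constants, and the meaning of ``small'', depend only on $C$ and $K$ unless we say otherwise.

For $x\in C$ and $h>0$ define the norm
$$ \|w\|_{x,h}=\max_{p\in C^\circ}\frac{|\ip pw|}{1+h-\ip px}. $$
Its unit ball is the Macbeath region $M(x,h)=\{w:x\pm w\in(1+h)C\}$. Comparing denominators gives, for $h\le H$,
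\begin{equation}\label{scale}
\|w\|_{x,H}\le\|w\|_{x,h}\le\frac Hh\|w\|_{x,H},\qquad \|w\|_{x,h}\le\frac{|w|}h .
\end{equation}
If $y\in C$ and $r=\|y-x\|_{x,h}$, then each denominator at $y$ lies between $1-r$ and $1+r$ times the one at $x$. Hence
\begin{equation}\label{base}
(1-r)\|w\|_{y,h}\le\|w\|_{x,h}\le(1+r)\|w\|_{y,h}.
\end{equation}

The first lemma provides a single exponential that decays in this norm in every direction available within $C$.

\begin{lemma}\label{bump}
For $x\in C$ and $h>0$ there is a function $E_{x,h}(z)=e^{\ip{\theta}{z-x}}$ with $|\ip\theta w|\le(d+1)\|w\|_{x,h}$ for all $w$, and
$$ E_{x,h}(z)\le\exp\big(d+2-\|z-x\|_{x,h}\big),\qquad z\in C. $$
In particular $|\theta|\le(d+1)/h$.
\end{lemma}
\begin{proof}
Let $P$ be the polar of $(1+h)C-x$, so that $\|w\|_{x,h}=\max_{q\in P}|\ip qw|$. Let $b$ be the centroid of $P$ and put $\theta=(d+1)b$. The first bound holds because $b\in P$.

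Let $z\in C$, $w=z-x$ and $q\in P$. Since $\ip bw\le1$, we have $\ip qw\le1\le d+2-\ip\theta w$. Also $b-q=d(q'-b)$ for some $q'\in P$, so
$$ -\ip qw=d\ip{q'}w-\ip\theta w\le d-\ip\theta w. $$
Thus $\|w\|_{x,h}\le d+2-\ip\theta w$. The last claim follows from \eqref{scale}.
\end{proof}

Next we show that at an extreme point the regions $M(x,h)$ shrink regularly.

\begin{lemma}\label{shrink}
There are $a\in(0,1]$ and $\Lambda\ge2$ with the following properties. For small $h$,
\begin{equation}\label{loj}
|w|\le h^a\|w\|_{x,h}\qquad\text{for all }x\in K,\ w\in\R^d.
\end{equation}
Moreover, there is a definable function $\eta:K\to(0,1]$ such that
\begin{equation}\label{double}
\|w\|_{x,h}\le\tfrac12\|w\|_{x,h/\Lambda}\qquad\text{for all }x\in K,\ 0<h\le\eta(x),\ w\in\R^d.
\end{equation}
\end{lemma}
\begin{proof}
The function $\max\{|w|:x\in K,\ w\in M(x,h)\}$ is definable. It tends to $0$ with $h$, since otherwise compactness would give $x\in K$ and $w\ne0$ with $x\pm w\in C$. Part 2 of Lemma \ref{tame} now gives \eqref{loj}.

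Fix $x\in K$. Let $A_h\Ball$ be the John ellipsoid of $M(x,h)$, with $A_h$ positive definite, and put $G_h=A_h^{-1}A_{h/2}$. Since $M(x,h/2)\subset M(x,h)$, the operator norm of $G_h$ is at most $\sqrt d$. Its entries are bounded definable functions of $h$, so $G_h$ converges to a matrix $G$ as $h\to0$. For fixed $h$, \eqref{loj} gives
\begin{equation}\label{product}
G_hG_{h/2}\cdots G_{h/2^{j-1}}=A_h^{-1}A_{h/2^j}=O(2^{-aj}),\qquad j\to\infty .
\end{equation}

We claim that the spectral radius $\rho$ of $G$ is at most $2^{-a}$. The argument is the usual one for difference equations of Poincar\'e--Perron type. Suppose $\rho>2^{-a}$. Write $\R^d=U\oplus V$, where $U$ is the invariant subspace of $G^\top$ belonging to the eigenvalues of modulus $\rho$, and $V$ belongs to the others. There are numbers $2^{-a}<r<r'<\rho$ and norms on $U$ and $V$ with
$$ \|G^\top u\|\ge r'\|u\|,\qquad\|G^\top v\|\le r\|v\|. $$
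Give $U\oplus V$ the maximum norm. For all sufficiently small $h$ we have $\|G_h^\top-G^\top\|\le(r'-r)/2$. If $\|v\|\le\|u\|$ and $G_h^\top(u+v)=u'+v'$, it follows that
$$ \|u'\|\ge\frac{r+r'}2\|u\|\ge\|v'\|. $$
Iterating from a non-zero vector of $U$ shows that the product in \eqref{product} has norm at least a positive multiple of $r^j$. This contradiction proves the claim.

The Schur form of $G$ is therefore the sum of a diagonal matrix of norm at most $2^{-a}$ and a strictly upper triangular matrix of norm at most $\sqrt d+1$. Hence, for $k\ge d$,
$$ \|G^k\|\le\sum_{j=0}^{d-1}\binom kj2^{-a(k-j)}(\sqrt d+1)^j . $$
Choose $k$, depending only on $a$ and $d$, so that the right side is at most $1/(4\sqrt d)$, and put $\Lambda=2^k$. As $A_h^{-1}A_{h/\Lambda}\to G^k$, for all $h$ below a threshold depending on $x$ we get
$$ M(x,h/\Lambda)\subset\sqrt d\,A_{h/\Lambda}\Ball\subset\tfrac12A_h\Ball\subset\tfrac12M(x,h). $$
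This is the inequality in \eqref{double}. Let $\eta(x)$ be the largest $H\le1$ such that it holds for all $h\le H$. The maximum exists by continuity in $h$, and $\eta$ is definable by part 1 of Lemma \ref{tame}.
\end{proof}

The threshold $\eta$ need not be bounded away from zero, so we first work on the sets
$$ F_\tau=\{x\in K:\eta(x)\ge\tau\},\qquad 0<\tau\le1 . $$
The next lemma covers $F_\tau$ by bumps that do not pile up anywhere in $C$. The bound is independent of $\tau$, which is what will make the rate polynomial.

\begin{lemma}\label{net}
There is a constant $B\ge1$ with the following property. If $0<h\le\tau^2$, there are points $x_1,\dots,x_N\in F_\tau$, with $N\le(6R/h)^d$, such that the functions $r_i(z)=\|z-x_i\|_{x_i,h}$ satisfy
$$ \min_ir_i(x)\le1\quad(x\in F_\tau),\qquad\sum_{i=1}^Ne^{d+3-r_i(z)/2}\le B\quad(z\in C). $$
\end{lemma}
\begin{proof}
Take a maximal set of points of $F_\tau$ for which the sets $U_i=x_i+\frac13M(x_i,h)$ are disjoint. Each $U_i$ contains a ball of radius $h/3$ and lies in $2R\Ball$, so $N\le(6R/h)^d$.

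If $x\in F_\tau$, then $x+\frac13M(x,h)$ meets some $U_i$. For $p\in C^\circ$ and $\ell(z)=1+h-\ip pz$, this gives $|\ell(x)-\ell(x_i)|\le\frac13(\ell(x)+\ell(x_i))$. Hence $|\ell(x)-\ell(x_i)|\le\ell(x_i)$ for every $p$, which says that $r_i(x)\le1$.

Fix $z\in C$ and an integer $k\ge0$. Let $N_k$ be the number of $i$ with $r_i(z)\le2^k$, and put $H=\Lambda^{k+1}h$. Suppose first that $H\le\tau$. For each such $i$, \eqref{double} gives $\|z-x_i\|_{x_i,H}\le1/2$. By \eqref{scale} and \eqref{base},
$$ x_i+\frac h{6H}M(z,H)\subset U_i\subset z+2M(z,H). $$
Comparing volumes yields $N_k\le(12\Lambda^{k+1})^d$. If instead $H>\tau\ge\sqrt h$, then $1/h<\Lambda^{2k+2}$, and $N_k\le N\le(6R\Lambda^{2k+2})^d$. So $N_k\le(12R\Lambda^{2k+2})^d$ in both cases, and
$$ \sum_ie^{-r_i(z)/2}\le N_0+\sum_{k\ge1}N_k\exp(-2^{k-2}) $$
is bounded by a constant.
\end{proof}

We can now approximate on $F_\tau$ while staying below the target on all of $C$.

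\begin{lemma}\label{layer}
There is a constant $A$ such that the following holds for small $\tau$. If $g:C\to[\tau,2]$ has Lipschitz constant at most $1/\tau$, there is an exponential sum $\phi$ of size at most $\tau^{-A}$ with
$$ \phi\le g\ \text{ on }C,\qquad\phi\ge g-\tau\ \text{ on }F_\tau . $$
Each term of $\phi$ has the form $cE_{x,h}$ with $c\le1$, $x\in K$ and $h\le\tau^{3/a}$.
\end{lemma}
\begin{proof}
Call a positive function $g$ on $C$ \emph{slow at scale $h$} if
$$ |\log g(z)-\log g(x)|\le\tfrac14\|z-x\|_{x,h}\qquad\text{for all }x\in F_\tau,\ z\in C. $$
The logarithm of the given function has Lipschitz constant at most $\tau^{-2}$. By \eqref{loj}, the function is slow at scale $\tau^{3/a}\le\tau^2$.

Let $g$ be any function that is slow at a scale $h\le\tau^2$. With the points of Lemma \ref{net}, put
$$ S_i(z)=\frac{g(x_i)E_{x_i,h}(z)}{g(z)},\qquad S=\sum_iS_i, $$
and
$$ \tilde g=g-\frac1{2B}\sum_ig(x_i)E_{x_i,h}=g\Big(1-\frac S{2B}\Big). $$
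Lemma \ref{bump} gives $e^{-(d+2)r_i}\le S_i\le e^{d+2-3r_i/4}$ on $C$. Therefore $S\le B$ on $C$ and $S\ge e^{-d-2}$ on $F_\tau$. With $c_0=e^{-d-2}/(2B)$, we obtain
\begin{equation}\label{gain}
g/2\le\tilde g\le g\ \text{ on }C,\qquad\tilde g\le(1-c_0)g\ \text{ on }F_\tau .
\end{equation}

We show that $\tilde g$ is slow at a scale smaller than $h$ by only a constant factor. Let $x\in F_\tau$, $z\in C$ and $t=4(d+2)\|z-x\|_{x,h}$. By Lemma \ref{bump} and \eqref{base},
$$ |\log S_i(z)-\log S_i(x)|\le\Big((d+1)(1+r_i(x))+\frac14\Big)\|z-x\|_{x,h}\le t\,\frac{1+r_i(x)}4 . $$
If $t\le1$, convexity of the exponential gives
$$ |S_i(z)-S_i(x)|\le t\,S_i(x)e^{(1+r_i(x))/4}\le t\,e^{d+3-r_i(x)/2}. $$
Summing, $|S(z)-S(x)|\le Bt$. This also holds for $t>1$, because $0\le S\le B$. The function $\log(1-S/2B)$ has derivative at most $1/B$ in absolute value for $0\le S\le B$, so
$$ |\log\tilde g(z)-\log\tilde g(x)|\le(4d+9)\|z-x\|_{x,h}. $$
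Fix $k$ with $2^k\ge4(4d+9)$. By \eqref{double}, $\tilde g$ is slow at scale $h/\Lambda^k$.

Starting from the given function at scale $\tau^{3/a}$, perform this step $J=\lceil c_0^{-1}\log(2/\tau)\rceil$ times, and let $\phi$ be the sum of everything subtracted. By \eqref{gain}, $g-\phi$ is positive on $C$ and at most $2(1-c_0)^J\le\tau$ on $F_\tau$. All scales used are at least $h_*=\tau^{3/a}\Lambda^{-kJ}$, which exceeds a fixed power of $\tau$. There are at most $J(6R/h_*)^d$ terms. Each has $|\theta|\le(d+1)/h_*$ and coefficient $c\le2/(2B)\le1$.
\end{proof}

To reach all of $K$, we treat the sets on which $\eta$ degenerates first, in order of increasing dimension.

\begin{lemma}\label{all}
There is a constant $A'$ such that, for small $\varepsilon$ and every $1$-Lipschitz function $f:C\to[0,1]$, some exponential sum $\phi$ of size at most $\varepsilon^{-A'}$ satisfies $|f-\phi|\le(d+1)\varepsilon$ on $K$.
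\end{lemma}
\begin{proof}
Put $K_0=K$, and let $K_{j+1}$ be the closure of the set of discontinuities of $\eta|_{K_j}$. By part 3 of Lemma \ref{tame}, $K_{d+1}$ is empty. For $r>0$, the function $\eta$ is continuous and positive on the compact set $\{x\in K_j:\dist(x,K_{j+1})\ge r\}$, where the distance to the empty set is infinite. Its minimum there, taken to be $1$ if the set is empty, is a positive definable function of $r$. By part 2 of Lemma \ref{tame}, there is $b\ge1$ such that, for small $r$ and all $j\le d$,
\begin{equation}\label{strata}
\{x\in K_j:\dist(x,K_{j+1})\ge r\}\subset F_{r^b}.
\end{equation}

Write $\varepsilon_j=(d+1-j)\varepsilon$. By descending induction we find constants $A_j$ and exponential sums $\phi_j$ of size at most $\varepsilon^{-A_j}$ with
$$ \phi_j\le f+\varepsilon_j\ \text{ on }C,\qquad\phi_j\ge f-\varepsilon_j\ \text{ on }K_j . $$
Start with $\phi_{d+1}=0$. Given $\phi_{j+1}$, the function $g=f+\varepsilon_j-\phi_{j+1}$ maps $C$ into $[\varepsilon,2]$ and has Lipschitz constant at most $L=1+2\varepsilon^{-A_{j+1}}$. Put $r=\varepsilon/L$ and $\tau=r^b$. Let $\phi$ be given by Lemma \ref{layer}, and set $\phi_j=\phi_{j+1}+\phi$.

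The upper bound on $\phi_j$ follows from $\phi\le g$. On $F_\tau$ we have $\phi_j\ge f+\varepsilon_j-\tau\ge f$. By \eqref{strata}, every other point of $K_j$ is within distance $r$ of $K_{j+1}$, and at such a point
$$ \phi_j\ge\phi_{j+1}\ge f-\varepsilon_{j+1}-Lr=f-\varepsilon_j . $$
Finally, $\tau$ exceeds a fixed power of $\varepsilon$, which gives $A_j$. The sum $\phi_0$ is the one required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose (ii) fails, so that $T(s)=\sum_i\lambda_iT(s_i)$ is a convex combination with all $s_i\ne s$. Every mixture $g$ satisfies
\begin{equation}\label{jensen}
g(s)\le\sum_i\lambda_ig(s_i).
\end{equation}
A continuous density that is positive at $s$ and zero at the $s_i$ is then not a limit of mixtures. So (i) implies (ii). Also (iii) implies (i), because Lipschitz densities are uniformly dense in the continuous ones.

Assume (ii), and that $X$ has more than one point. Put $K=T(X)$ and $C=\conv K$. Both are definable, the second by Carath\'eodory's theorem. Passing to the affine hull of $K$ and changing affine coordinates does not alter the family, so we may assume $\Ball\subset C$. The modulus of continuity of $T^{-1}:K\to X$ is definable and tends to zero. Hence $T^{-1}$ is H\"older continuous, with some exponent $\beta>0$.

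Let $f$ be a Lipschitz density, let $\varepsilon$ be small, and put
$$ f_\lambda(z)=\min_{s\in X}\big(f(s)+\lambda|z-T(s)|\big),\qquad\lambda=c\,\varepsilon^{-1/\beta}. $$
If $c$ is large enough, depending on $f$, then $\lambda|T(s)-T(s')|\le\max f$ implies $|f(s)-f(s')|\le\varepsilon$. Consequently $f-\varepsilon\le f_\lambda\circ T\le f$. Apply Lemma \ref{all} to $\min(f_\lambda/\lambda,1)$ with $\varepsilon/\lambda$ in place of $\varepsilon$, and multiply the result by $\lambda$. We obtain an exponential sum $\phi$ with at most $(\lambda/\varepsilon)^{A'}$ terms and $|f-\phi\circ T|\le(d+2)\varepsilon$. Its integral is $1+O(\varepsilon)$, so after normalization it is a mixture with error $O(\varepsilon)$. This proves (iii), with $1/\gamma=A'(1+1/\beta)$.
\end{proof}

To see that $\gamma$ must depend on $T$, take $X=[-1,1]^2$, $T(x,y)=(x,y,x^2+y^{2q})$ with an integer $q\ge2$, and $f=1-|y|$, with $\nu$ half of Lebesgue measure. Let a mixture $g$ with $N$ components have small error $\varepsilon$, and put $\delta=5\varepsilon$. Then for every $x$,
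$$ g(x,0)-\tfrac12\big(g(x,\delta)+g(x,-\delta)\big)\ge3\varepsilon . $$
Write the third parameter of a component as $-t$. The components with $t\delta^{2q}\le\varepsilon$ contribute at most $\varepsilon g(x,0)\le2\varepsilon$ to the left side. The other weighted components therefore sum to at least $\varepsilon$ along the whole segment $y=0$. On that segment each is a Gaussian function bounded by $2$, with integral $O(t^{-1/2})=O(\varepsilon^{q-1/2})$. So $N$ is at least a constant times $\varepsilon^{3/2-q}$, and $\gamma\le1/(q-3/2)$.

\section{Proof of Theorem \ref{tv}}
\label{sec:two}
\begin{proof}[Proof of Theorem \ref{tv}]
If $T$ is not in convex position, let $\nu$ be counting measure on the points occurring in \eqref{jensen}. That inequality shows that the mixtures are not dense.

Assume convex position, and that $X$ has more than one point. As before we may suppose that $C_\infty=\conv T(X)$ contains $\Ball$. Replacing $\nu$ by a member of the family, we may also suppose that $\nu$ is a probability measure. Let $\mu$ be its image under $T$. An injective Borel map between Polish spaces has a Borel inverse on its Borel image, so every density has the form $f\circ T$ with $0\le f\in{\cal L}^1(\mu)$. Bounded non-negative Lipschitz functions are dense among such $f$. After scaling, it is enough to approximate a $1$-Lipschitz $f:\R^d\to[0,1]$ in ${\cal L}^1(\mu)$ by exponential sums that are bounded on $C_\infty$.

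Inside any open ball, the extreme points of $C_\infty$ form a definable set. By part 3 of Lemma \ref{tame}, for $\varepsilon\in(0,1)$ there is a compact definable set $K$ of extreme points with $\mu(K)>1-\varepsilon$. Choose $R>1$ with $K\subset(R-1)\Ball$, and put $C=C_\infty\cap R\Ball$. Lemma \ref{layer}, applied to $f+\tau$, gives sums $\phi_\tau$ with $\phi_\tau\le2$ on $C$. Since the sets $F_\tau$ increase to $K$, we have $\phi_\tau\to f$ pointwise on $K$ as $\tau\to0$.

Let $z\in C_\infty\setminus C$, and let $cE_{x,h}$ be a term of $\phi_\tau$. The segment from $x$ to $z$ contains a point $z'\in C$ with $|z'-x|=1$. By Lemma \ref{bump} and \eqref{loj}, $E_{x,h}(z')\le e^{d+2-1/\tau}<1=E_{x,h}(x)$ for small $\tau$. As $\log E_{x,h}$ is affine, $E_{x,h}(z)\le E_{x,h}(z')$. Thus $\phi_\tau(z)\le\tau^{-A}e^{d+2-1/\tau}\le1$ for small $\tau$. So $\phi_\tau\le2$ on all of $C_\infty$, and dominated convergence gives
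$$ \limsup_{\tau\to0}\int|f-\phi_\tau|\,d\mu\le2\varepsilon . $$
Since $\varepsilon$ is arbitrary, normalizing the approximants completes the proof.
\end{proof}

\section{Proof of Theorem \ref{smooth}}
\label{sec:three}
We construct a smooth strictly convex function $u$ on $\R^2$ whose graph, near a Cantor set on the $x$-axis, resembles a cone at each of a sequence of scales. Exponentials that cover the Cantor set will be forced to pile up at the apex or on the rim of one of these cones. The notation of this section is independent of the previous two.

For $k\ge1$ put
$$ n_k=2^{k^9},\qquad H_k=2^{-k^{12}},\qquad h_k=H_k/n_k^2,\qquad\lambda_k(y)=1+2^ky, $$
and let $\delta_1=1$, $\Delta_k=\delta_k/n_k$, $\delta_{k+1}=\Delta_k/100$. Note that $H_{k+1}\le h_k/4$ and $\sum_{i\ge k}\delta_i\le1.01\delta_k$. A \emph{word of level $k$} is a list of integers $I=(j_1,\dots,j_{k-1})$ with $|j_i|\le n_i$. It determines an affine function and an interval,
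$$ b_I(x,y)=x-\sum_{i<k}j_i\Delta_i\lambda_i(y),\qquad V_I=\{x:|b_I(x,0)|\le(n_k+\tfrac12)\Delta_k\}. $$

For an infinite sequence $\omega=(j_1,j_2,\dots)$ of such digits, let $\omega_k$ be its initial word of level $k$, and put $r_k=\sum_{i\ge k}j_i\Delta_i$. The values of $r_1$ form a compact set $Z$ of Lebesgue measure zero that contains $0$. Consider the segment
$$ \sigma_k(\omega)=\{(x,y):|y|\le2^{-k},\ b_{\omega_k}(x,y)=r_k\lambda_k(y)\}. $$
Its midpoint is $(r_1,0)$. Denote its lower and upper endpoints by $P_k(\omega)$ and $Q_k(\omega)$. Since $\lambda_k(-2^{-k})=0$, the apex $P_k(\omega)$ depends only on $\omega_k$. The segment lies in $[-3,3]^2$, and both coordinates of each of its points are within $3\cdot2^{-k}$ of $Z$. For a function $u$, write
$$ D_{k,\omega}(u)=\tfrac12u(P_k(\omega))+\tfrac12u(Q_k(\omega))-u(r_1,0). $$

\begin{lemma}\label{surface}
There are a constant $c$ and a non-negative, strictly convex $C^\infty$ function $u$ on $\R^2$, tending to infinity at infinity, such that:
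\begin{enumerate}
\item $D_{k,\omega}(u)\le cH_{k+1}$ for all $k$ and $\omega$;
\item for each word $I$ of level $k$, the function $u(x,0)-h_k(b_I(x,0)/\Delta_k)^2$ differs from a convex function by at most $h_k/4$ on $V_I$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a word $J$ of level $i$, define the non-negative convex function
$$ g_J=\max_{j\in\mathbb Z,\ |j|\le n_i}\big(2j\,b_J/\Delta_i-j^2\lambda_i\big). $$
Let $Jj$ be the word $J$ followed by $j$, and let $\lambda_i^+=\max(\lambda_i,0)$. The maximum is attained
\begin{equation}\label{pieces}
\text{at }j\ \text{ where }|b_{Jj}|\le\Delta_i\lambda_i/2,\qquad\text{at }\pm n_i\ \text{ where }\pm b_J\ge\delta_i\lambda_i^+ .
\end{equation}
Put $G_i=n_i^{-2}\sum_Jg_J$, the sum being over all words of level $i$. The number of these words and $1/\Delta_i$ are both $2^{O(i^{10})}$. So we may choose $L_i=2^{O(i^{10})}$ exceeding $100/\Delta_i$, $G_i(0,0)$ and the Lipschitz constant of $G_i$.

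Fix a smooth even probability density supported in the unit disc, and rescale it to radius $\rho_i=H_{i+1}/(H_iL_i)$. Let $u_i$ be its convolution with $H_iG_i$. Then $u_i$ is convex and
\begin{equation}\label{moll}
0\le u_i-H_iG_i\le H_{i+1}.
\end{equation}
On bounded sets $u_i=O(H_iL_i)$. For fixed $r\ge1$, its derivatives of order $r$ are $O(H_iL_i\rho_i^{1-r})=2^{-i^{12}+O(i^{11})}$. Hence $\sum_iu_i$ is $C^\infty$.

Choose a smooth function $v$ on $\R$ with $v(0)=v'(0)=0$, with $v''>0$ off $Z$, and with $0\le v''\le H_{k+1}$ within distance $3\cdot2^{-k}$ of $Z$ for every $k$. One can take for $v''$ a series of sufficiently small bump functions compactly supported off $Z$. As $Z$ contains no interval, $v$ is strictly convex. Set
$$ u(x,y)=v(x)+v(y)+\sum_{i\ge1}u_i(x,y). $$
Only the two numbered properties remain to be checked. On $V_I$, with $\xi=b_I(x,0)/\Delta_k$, we have $g_I(x,0)=\xi^2-\dist(\xi,\mathbb Z)^2$. The functions $u-u_k$ and $H_kG_k-h_kg_I$ are convex, so property 2 follows from \eqref{moll}.

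For property 1, fix $k$ and $\omega$, and work on $\sigma=\sigma_k(\omega)$. There $\frac12\le\lambda_l\le\frac32$ for $l<k$, while $0\le\lambda_k\le2$ and $\lambda_{k+1}=2\lambda_k-1$. Thus $\lambda_i^+\le6\lambda_l$ whenever $l\le k$ and $l\le i\le k+1$. For $l\le k$ we have $b_{\omega_{l+1}}=\sum_{i>l}j_i\Delta_i\lambda_{\min(i,k)}$ on $\sigma$, and so
\begin{equation}\label{prefix}
|b_{\omega_{l+1}}|\le\Delta_l\lambda_l/10 .
\end{equation}
Let $J\ne\omega_i$ be a word of level $i\le k+1$. Let $l<i$ be the first position at which its digit $j_l'$ differs from $j_l$, and let $\pm$ be the sign of $j_l-j_l'$. Then
\begin{equation}\label{other}
\pm b_J-\delta_i\lambda_i^+\ge\Delta_l\lambda_l-|b_{\omega_{l+1}}|-\sum_{l<q\le i}\delta_q\lambda_q^+\ge\tfrac45\Delta_l\lambda_l .
\end{equation}
By \eqref{pieces}, \eqref{prefix} and \eqref{other}, every $g_J$ of level at most $k+1$ is affine on $\sigma$, with the possible exception of $g_{\omega_{k+1}}$. We now bound each contribution to $D=D_{k,\omega}$.

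If $i<k$, the relevant inequalities in \eqref{pieces} hold on $\sigma$ with margin at least $\Delta_i/5$. The difference of their two sides has Lipschitz constant at most $6$, and $\rho_i\le\Delta_i/100$. So $G_i$ is affine on the $\rho_i$-neighbourhood of $\sigma$, and $D(u_i)=0$.

For $i=k$, \eqref{moll} gives $D(u_k)\le H_{k+1}$. For $i=k+1$, we have $|b_{\omega_{k+1}}|\le2.02\delta_{k+1}$ and $|\lambda_{k+1}|\le3$ on $\sigma$. Hence $0\le g_{\omega_{k+1}}\le8n_{k+1}^2$ there, and $D(u_{k+1})\le8H_{k+1}+H_{k+2}$. The terms with $i\ge k+2$ contribute $O(\sum_{i\ge k+2}H_iL_i)=O(H_{k+1})$, because $\sum_{i\ge2}H_iL_i/H_{i-1}<\infty$. Finally $D(v(x)+v(y))=O(H_{k+1})$ by the bound on $v''$.
\end{proof}

Now choose the digits of $\omega$ independently and uniformly. Let $\alpha$ be the law of $(r_1,0)$, and let $\beta_k$ be the average of the laws of $P_k$ and $Q_k$. Let $\beta_0$ be counting measure on the four points $(\pm3,\pm3)$, and put
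$$ \beta=\beta_0+\sum_{k\ge1}k^{-2}\beta_k . $$
The probability measure $\alpha$ lives on the line $y=0$, to which the finite measure $\beta$ gives no mass. Exponentials on the graph of $u$ cannot detect this.

\begin{lemma}\label{dominate}
There is a constant $c'$ such that $\int e^\ell\,d\alpha\le c'\int e^\ell\,d\beta$ for every function $\ell=\theta_1x+\theta_2y-t\,u(x,y)$ with $\theta_1,\theta_2,t\in\R$.
\end{lemma}
\begin{proof}
Put $t_k=k^8/H_k$. If $t\le t_1$, then $\ell+t_1u$ is convex and at least $\ell$. Its maximum over $[-3,3]^2$ is attained at a corner, so the inequality holds already with $\beta_0$ in place of $\beta$.

Otherwise choose $k$ with $t_k\le t\le t_{k+1}$, and put
$$ W=\big\lceil2\max\{1,(th_k)^{-1/2}\}\big\rceil,\qquad s=W\Delta_k . $$
Fix a word $I$ of level $k$, and write $\ell(x)=\ell(x,0)$. If $x$ and $x+s$ belong to $V_I$, property 2 of Lemma \ref{surface} gives
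$$ \ell(x)+\ell(x+s)-2\ell(x+s/2)\le-th_k(W^2/2-1)\le-th_kW^2/4\le-1 . $$
Let $x^*$ maximize the concave function $\ell$ on $V_I$. It follows that $\ell(x+s)\le\ell(x)-1$ for $x\ge x^*$, and $\ell(x-s)\le\ell(x)-1$ for $x\le x^*$, as long as the points lie in $V_I$.

Let $\alpha_I$ be the conditional law of $r_1$ given $\omega_k=I$. It has no atoms, and it is the restriction to $V_I$ of a $\Delta_k$-periodic measure with mass $1/(2n_k+1)$ per period. Translating each tail by $s$ towards $x^*$ therefore shows that $\{|x-x^*|\ge s\}$ carries at most the fraction $1/e$ of $\int e^\ell d\alpha_I$. The remaining interval has $\alpha_I$-measure at most $W/n_k$. By the Cauchy--Schwarz inequality,
$$ \int e^\ell d\alpha_I\le2\sqrt{W/n_k}\,\Big(\int e^{2\ell}d\alpha_I\Big)^{1/2}. $$

Property 1 gives $2\ell(r_1,0)\le\ell(P_k)+\ell(Q_k)+2ctH_{k+1}$. Since $P_k$ is determined by $I$,
\begin{align*}
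\Big(\int e^{2\ell}d\alpha_I\Big)^{1/2}
&\le e^{ctH_{k+1}}\Big(e^{\ell(P_k)}\,\mathbb E\big[e^{\ell(Q_k)}\mid\omega_k=I\big]\Big)^{1/2}\\
&\le\tfrac12e^{ctH_{k+1}}\,\mathbb E\big[e^{\ell(P_k)}+e^{\ell(Q_k)}\mid\omega_k=I\big].
\end{align*}
Averaging over $I$, we obtain
$$ \int e^\ell d\alpha\le2\sqrt{W/n_k}\;e^{ctH_{k+1}}\int e^\ell d\beta_k . $$
It remains to show that the factor on the right is $O(k^{-2})$. If $th_k\le1$, then $W\le3(t_kh_k)^{-1/2}=3n_kk^{-4}$ and $tH_{k+1}\le1$, which suffices. If $th_k>1$, then $W=2$, and the factor is at most $3\cdot2^{-k^9/2}e^{c(k+1)^8}=O(k^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Choose $w_0$ greater than the maximum of $u$ on $[-3,3]^2$. Let $\chi$ be a smooth function that vanishes on $(-\infty,w_0]$, has $\chi''>0$ on $(w_0,\infty)$, and satisfies $\chi'(w)\to\infty$ as $w\to\infty$. On $\R^{m+1}$, with coordinates $(x,y,z,w)$ and $z\in\R^{m-2}$, consider the convex function
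$$ \Phi=u(x,y)+|z|^2+\chi(w)-w . $$
It tends to infinity at infinity and takes negative values, so $\{\Phi\le0\}$ is a convex body with $C^\infty$ boundary $\Sigma$. Because $u(x,y)+|z|^2$ is strictly convex, a segment in $\Sigma$ would have to be parallel to the $w$-axis. This is impossible, since $\chi(w)-w$ is not constant on any interval. So the body is strictly convex, and each point of $\Sigma$ is the unique maximizer of a linear function. Radial projection from an interior point gives a $C^\infty$ embedding $T$ of $S^m$ onto $\Sigma$.

The surface $\Sigma$ contains the points $(x,y,0,u(x,y))$ with $(x,y)\in[-3,3]^2$, so we may regard $\alpha$ and $\beta$ as measures on $\Sigma$. By Lemma \ref{dominate}, every exponential sum satisfies
$$ \int\phi\,d\alpha\le c'\int\phi\,d\beta, $$
and so does every uniform limit of such sums on $\Sigma$. The continuous function $f_\varepsilon=\max(1-|y|/\varepsilon,0)$ has $\int f_\varepsilon\,d\alpha=1$, while $\int f_\varepsilon\,d\beta\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the density proportional to $f_\varepsilon\circ T$ is therefore not a uniform limit of mixtures.
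\end{proof}

\end{document}
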